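# Bias Amplification Is Intransitive: Every Tournament at a Constant Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on data from two groups can serve one of them worse, even when the groups are equally easy to learn separately. We ask whether "the group that is served worse" defines an order on groups, at least approximately. In high-dimensional least squares, it does not. For any number $k$ of groups and any choice of a disadvantaged member in each pair, we construct groups that are rotations of one another and for which, in every pair, the chosen group has more than twice the test risk of its partner. We find the largest disparity at which this is always possible, and it does not depend on $k$. For commuting covariance matrices, the corresponding value is only $\Theta(k^{-1/2})$. We also show that assuming commutativity loses no pattern of pairwise disparities if and only if there are at most five groups.

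## 1 Introduction

Machine learning models are often trained on data pooled from several populations, and their errors need not be spread evenly over these populations. Training can widen the disparities already present in the data, a phenomenon known as *bias amplification* (Zhao et al., 2017). Bell & Sagun (2023) measure it by comparing one model trained on two groups with two models trained separately, and find that the pooled model favors the simpler group. Subramonian et al. (2025) compute this comparison exactly for ridge regression with and without random projections, assuming that the covariance matrices commute.

These accounts suggest that groups can be ordered by how vulnerable they are. If hospital 1 is disadvantaged when it pools its data with hospital 2, and hospital 2 when it pools with hospital 3, one expects hospital 1 to be disadvantaged when it pools with hospital 3. Any audit that predicts the direction of bias from one score per group, such as an effective dimension, relies on this expectation.

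In this work, we ask which tables of pairwise disparities can occur among $k$ groups. Each entry of the table comes from the two-group experiment of Subramonian et al. (2025), and the question is how the entries constrain one another.

### 1.1 Main Contributions

Let $\phi<1/2$ be the rate of features to pooled samples, and measure risk in units of the label noise. The groups have equal sizes, equal noise and the same labeling rule. Separate models then have identical risks, so every disparity is created by pooling.

- **Intransitivity at a sharp constant margin.** For every $k$, every table of signed disparities bounded in absolute value by
$$D^*(\phi)=\frac{6\phi}{(3-4\phi)(3-2\phi)}$$
occurs. For $k\ge3$, no larger constant has this property (Theorem 3.1).
- **The cost of commutativity.** For commuting covariances, large disparities force some ranking of the groups to predict their directions. The margin at which every pattern of directions occurs is then $\Theta(k^{-1/2})$ (Theorem 4.1).
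- **A threshold at six groups.** For $k\le5$, we describe all attainable tables, and commuting covariances attain all of them. For $k\ge6$, they do not (Theorem 4.2).
- **Conditioning, model size and regularization.** A margin independent of $k$ is already possible with condition number 27 (Proposition 5.1). Arbitrary patterns also occur at every parameterization rate and every ridge penalty (Corollary 5.1).

### 1.2 Related Work

**High-dimensional analysis of bias.** Mannelli et al. (2024), Jain et al. (2024) and Subramonian et al. (2025) compute group risks in solvable mixture models. Moisescu-Pareja & Dohmatob (2026) show that covariance heterogeneity produces multiple descent in these risks. Yang et al. (2025) obtain the risk of pooled least squares for two arbitrary well-conditioned covariances. These works analyze a given mixture, whereas we study the constraints that link different mixtures formed from the same groups. Our Proposition 3.1 is essentially the formula of Yang et al. in another parameterization. We include a proof because we need an error bound that is independent of the condition numbers.

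**Voting paradoxes.** McGarvey (1953) showed that every tournament is the majority relation of an electorate. Alon (2002) proved that the best margin that can always be guaranteed is $\Theta(k^{-1/2})$. The upper bound rests on work of Spencer (1980) and Fernandez de la Vega (1983). Pairwise vote shares form the linear ordering polytope, which is described by the triangle inequalities for $k\le5$ (Dridi, 1980). For $k\ge6$ it also has fence and Möbius ladder facets (Grötschel et al., 1985; Cohen & Falmagne, 1990).

We use these results for commuting covariances, whose common eigenvectors act as voters. Our main contribution is that non-commuting covariances escape the $k^{-1/2}$ bound: they reach the share $2/3$ of Condorcet's three-cycle on all arcs of any tournament at once. To our knowledge, this is also new as a statement about positive-definite matrices.

## 2 Preliminaries

### 2.1 Data Distributions

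There are $k$ groups. Group $i$ supplies $N$ independent samples with

$$x\sim\mathcal N(0,\Sigma_i),\qquad y\mid x\sim\mathcal N(x^\top w^*,\sigma^2).$$

Here $\Sigma_i$ is a positive-definite $d\times d$ matrix, $\sigma^2>0$, and $w^*\sim\mathcal N(0,\theta I_d/d)$ is common to all groups. We write $X_i\in\mathbb R^{N\times d}$ for the design matrix, $M_i=X_i^\top X_i$, and $n=2N$ for the size of a pooled dataset. The family $(\Sigma_i)$ is *isospectral* if its members have the same eigenvalues with the same multiplicities.

### 2.2 Models and Metrics

**Learning.** The model $\widehat f_i$ is fitted to group $i$, and $\widehat f_{ij}$ is fitted to the pooled data of groups $i$ and $j$. Except in Corollary 5.1, we use ordinary least squares. For $N>d$, this is also the unregularized limit of ridge regression with random projections of any width $m\ge d$. The risk on group $i$ is
$$R_i(f)=\mathbb E_{x\sim\mathcal N(0,\Sigma_i)}\,(f(x)-x^\top w^*)^2 .$$

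**Definition 2.1 (Signed disparity).** Let
$$r_{ij}=\mathbb E R_i(\widehat f_{ij})/\sigma^2,\qquad D_{ij}=r_{ij}-r_{ji}.$$
Group $i$ is *disadvantaged* relative to group $j$ if $D_{ij}>0$.

In the terminology of Subramonian et al. (2025), the observed difficulty disparity is $ODD=\sigma^2|D_{ij}|$, and the expected one is $EDD=|\mathbb ER_i(\widehat f_i)-\mathbb ER_j(\widehat f_j)|$. The inverse Wishart mean $\mathbb EM_i^{-1}=\Sigma_i^{-1}/(N-d-1)$ gives $\mathbb ER_i(\widehat f_i)=\sigma^2d/(N-d-1)$ for every group. Hence $EDD=0$, and all of the $ODD$ is amplification.

**Definition 2.2 (Shares).** For positive-definite $d\times d$ matrices, let $t(A,B)=\frac1d\operatorname{tr}A(A+B)^{-1}$. The *share* and the *population share* of $i$ against $j$ are
$$t_{ij}=\mathbb E\,t(M_i,M_j),\qquad \bar t_{ij}=t(\Sigma_i,\Sigma_j).$$

Thus $t_{ij}$ is the expected fraction of the total leverage carried by the samples of group $i$.

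An *array* is a family $(p_{ij})_{i\ne j}$ in $[0,1]$ with $p_{ij}+p_{ji}=1$. Both kinds of shares are arrays. A *tournament* chooses one of the arcs $i\to j$ and $j\to i$ for each pair. We read $i\to j$ as the request that $i$ be disadvantaged relative to $j$.

## 3 Theoretical Analysis

**Assumption 3.1.** The number $k$ is fixed, $d\to\infty$, and $d/n\to\phi\in(0,1/2)$. The covariances may depend on $d$ arbitrarily.

We first record that shares determine risks. The proof is in Appendix A.

**Proposition 3.1.** *Under Assumption 3.1, the following hold uniformly over all covariances.*

(a) $r_{ij}=\dfrac{d\,t_{ij}}{N-d\,t_{ij}}+O(1/d)$.

(b) *If $D_{ij}\ge0$, then $t_{ij}-O(1/d)\le\bar t_{ij}\le t_{ij}+D_{ij}/4+O(1/d)$.*

By (a),
$$D_{ij}=g_\phi(t_{ij})+o(1),\qquad g_\phi(t)=\frac{4\phi\,(t-\frac12)}{(1-2\phi t)(1-2\phi(1-t))}.\tag{1}$$
The function $g_\phi$ is strictly increasing on $[0,1]$, is odd about $1/2$, and satisfies $g_\phi(2/3)=D^*(\phi)$. Its denominator lies in $[1-2\phi,1]$, so
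$$4\phi\,(t-\tfrac12)\le g_\phi(t)\le\frac{4\phi}{1-2\phi}\,(t-\tfrac12)\qquad\text{for }t\ge\tfrac12.\tag{2}$$

### 3.1 Main Result: Every Tournament at a Constant Margin

**Theorem 3.1.** *Let $k\ge3$. Under Assumption 3.1, the following hold.*

(i) *Let $\delta_{ij}=-\delta_{ji}$ satisfy $|\delta_{ij}|\le D^*(\phi)$. There are isospectral covariances for which $D_{ij}\to\delta_{ij}$ for all $i\ne j$. In particular, for every tournament there are isospectral covariances such that, on every arc $i\to j$,*
$$r_{ij}\to\frac{4\phi}{3-4\phi},\qquad r_{ji}\to\frac{2\phi}{3-2\phi}.$$

(ii) *For all covariances and all distinct $i,j,l$,*
$$\min(D_{ij},D_{jl},D_{li})\le D^*(\phi)+o(1).$$

The ratio of the two risks in (i) exceeds 2 for every $\phi$, and it tends to 4 as $\phi\to1/2$. By (ii), the largest margin available for a single three-cycle is also the largest margin available for all tournaments on any number of groups.

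**Idea of the construction.** Group $i$ has share close to $p$ against $j$ if its variance is far larger on a subspace of relative dimension $p$, and far smaller on a complementary subspace. Given such a configuration, we attach one bit to each group and make the group's variance tiny when its bit equals 1.

Consider an arc $i\to j$. On one quarter of the enlarged space only $i$ has large variance, and on another quarter only $j$ does. On the remaining two quarters the bits agree, so the old comparison appears twice. A small perturbation couples the two copies of each direction in which $j$ dominated, and turns them into one direction for each group. It leaves alone the directions in which $i$ dominated. The share therefore becomes
$$\frac14+\frac p2+\frac{1-p}4=\frac12+\frac p4 .$$
The perturbation for the arc $i\to j$ changes exactly the bits $i$ and $j$. With a suitable choice of scales, this prevents different arcs from interfering. Iterating drives the shares on all arcs to the fixed point $2/3$. The full proof is in Appendix B.

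## 4 The Role of Commutativity

A single pair of covariances can always be diagonalized by a linear change of features, and least squares is invariant under such a change. For least squares, commutativity can therefore only matter through the relations between different pairs.

### 4.1 Many Groups

For a tournament $T$, let $D_{\rm com}(T)$ be the supremum of $\liminf_{d}\min_{i\to j}D_{ij}$ over all sequences of commuting covariance families. A ranking *agrees* with the arc $i\to j$ if it places $i$ above $j$.

**Theorem 4.1.** *Under Assumption 3.1, suppose that the covariances commute and that $D_{ij}\ge\delta>0$ on all arcs of a tournament. Then some ranking agrees with a fraction at least*
$$\frac12+\frac{(1-2\phi)\,\delta}{4\phi}-o(1)$$
*of the arcs. Moreover, there are absolute constants $c,C>0$ such that, for all $k\ge3$,*
$$\frac{c\,\phi}{\sqrt k}\le\min_T D_{\rm com}(T)\le\frac{C\,\phi}{(1-2\phi)\sqrt k}.$$

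The proof is in Appendix C. Under commutativity, if all pairwise disparities are large, then some score predicts their directions appreciably better than chance. Theorem 3.1 shows that this fails in general. There are tournaments with which every ranking agrees on only a fraction $1/2+O(k^{-1/2})$ of the arcs, and they occur with all risk ratios above 2.

### 4.2 The Threshold at Six Groups

Let $\mathcal A_k$ be the set of subsequential limits of the arrays $(t_{ij})$ under Assumption 3.1. Let $\mathcal C_k$ be the corresponding set for commuting covariances. By (1), applying $g_\phi$ entrywise to these sets gives exactly the attainable tables of disparities. Finally, let $\mathcal T_k$ be the polytope of arrays satisfying
$$p_{ij}+p_{jl}+p_{li}\ge1\qquad\text{for all distinct }i,j,l.$$

**Theorem 4.2.** *For every $\phi\in(0,1/2)$,*
$$\mathcal C_k=\mathcal A_k=\mathcal T_k\quad\text{if }k\le5,\qquad\qquad\mathcal C_k\subsetneq\mathcal A_k\subsetneq\mathcal T_k\quad\text{if }k\ge6.$$

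The proof is in Appendix D. The six groups that separate $\mathcal C_6$ from $\mathcal A_6$ are built from explicit $2\times2$ blocks. Their pairwise test risks alone certify that no change of features makes all six covariances diagonal, much as the violation of a Bell inequality rules out a classical model.

## 5 Conditioning, Model Size and Regularization

**Effect of Conditioning.** Our construction for the sharp constant uses very ill-conditioned covariances. A margin independent of $k$ does not require them.

**Proposition 5.1.** *Under Assumption 3.1, for every $k$ and every tournament, there are isospectral covariances with eigenvalues in $\{1,3,9,27\}$ such that $D_{ij}\ge\phi/70-o(1)$ on every arc $i\to j$.*

**Effect of Model Size and Regularization.** Now let the pooled model have weights $\widehat w=S\widehat v$. Here $S\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1/d)$ entries, and $\widehat v$ minimizes $n^{-1}\|XSv-Y\|^2+\lambda\|v\|^2$ on the pooled data $(X,Y)$. The separate models are defined in the same way, with $N$ in place of $n$.

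**Corollary 5.1.** *Fix $k$ and $\lambda>0$, and let $d/n\to\phi$ and $m/n\to\psi$ for arbitrary $\phi,\psi\in(0,\infty)$. Let $0<\phi_0<\min(\phi,\psi,1/2)$. Every table $\delta_{ij}=-\delta_{ji}$ with $|\delta_{ij}|\le D^*(\phi_0)$ is the limit of $(D_{ij})$ for isospectral covariances that have $EDD=0$ for every pair.*

The corollary embeds the construction in a high-variance subspace. It shows that no parameterization rate or fixed penalty restores transitivity for all data distributions. Both proofs are in Appendix E.

## 6 Conclusion

The direction of bias amplification depends on the pair of groups, and in general no ordering of the groups approximates it. Up to the sharp level $D^*(\phi)$, all $\binom k2$ disparities can be prescribed independently. Commuting models capture every table of disparities for up to five groups, but they understate this freedom by a factor of order $\sqrt k$ as the number of groups grows.

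Our upper bounds concern least squares with $\phi<1/2$, and we do not claim them for other learners. Our constructions are worst-case and use blocks of dimension exponential in $k$, so they do not say how common cycles are in real data. It remains open whether polynomial dimension suffices for a constant margin, and what the set $\mathcal A_k$ is for $k\ge6$.

## References

- N. Alon. Voting paradoxes and digraphs realizations. *Advances in Applied Mathematics*, 29:126–135, 2002.
- S. J. Bell and L. Sagun. Simplicity bias leads to amplified performance disparities. *FAccT*, 2023.
- R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 39:324–345, 1952.
- M. Cohen and J.-C. Falmagne. Random utility representation of binary choice probabilities: a new class of necessary conditions. *Journal of Mathematical Psychology*, 34:88–94, 1990.
- T. Dridi. Sur les distributions binaires associées à des distributions ordinales. *Mathématiques et sciences humaines*, 69:15–31, 1980.
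- W. Fernandez de la Vega. On the maximum cardinality of a consistent set of arcs in a random tournament. *Journal of Combinatorial Theory, Series B*, 35:328–332, 1983.
- H. M. Gastineau-Hills. Quasi Clifford algebras and systems of orthogonal designs. *Journal of the Australian Mathematical Society, Series A*, 32:1–23, 1982.
- M. Grötschel, M. Jünger and G. Reinelt. Facets of the linear ordering polytope. *Mathematical Programming*, 33:43–60, 1985.
- N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53:217–288, 2011.
- A. Jain, R. Nobahari, A. Baratin and S. Sarao Mannelli. Bias in motion: theoretical insights into the dynamics of bias in SGD training. *NeurIPS*, 2024.
- S. Sarao Mannelli, F. Gerace, N. Rostamzadeh and L. Saglietti. Bias-inducing geometries: exactly solvable data model with fairness implications. *ICML Workshop on Geometry-grounded Representation Learning and Generative Modeling*, 2024.
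- D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21:608–610, 1953.
- M.-A. Moisescu-Pareja and E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002, 2026.
- J. Spencer. Optimally ranking unrankable tournaments. *Periodica Mathematica Hungarica*, 11:131–144, 1980.
- A. Subramonian, S. J. Bell, L. Sagun and E. Dohmatob. An effective theory of bias amplification. *ICLR*, 2025. arXiv:2410.17263.
- F. Yang, H. R. Zhang, S. Wu, C. Ré and W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *Journal of Machine Learning Research*, 26, 2025.
- J. Zhao, T. Wang, M. Yatskar, V. Ordonez and K.-W. Chang. Men also like shopping: reducing gender bias amplification using corpus-level constraints. *EMNLP*, 2017.

# Appendix

## A Warm-Up: Proof of Proposition 3.1

Call the two groups 1 and 2. Put $G=(M_1+M_2)^{-1}$, $\rho_s=\operatorname{tr}\Sigma_sG$ and $r_s=\mathbb E\rho_s$. Given the design, the least-squares error has mean zero and covariance $\sigma^2G$. Hence $r_1=r_{12}$ and $r_2=r_{21}$.

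All quantities in the proposition are invariant under an invertible linear change of features. We may therefore assume $\Sigma_1+\Sigma_2=I_d$, so that the two matrices commute and have norm at most 1.

**Moment bounds.** Write $X_s=Z_s\Sigma_s^{1/2}$ with $Z_s$ standard Gaussian. Then $\|G\|\le\max_s\|Z_s^\dagger\|^2$ and $\operatorname{tr}M_s\le\|Z_s\|_F^2$. By Halko et al. (2011, Proposition 10.4), for $N\ge d+4$ and $u\ge1$,
$$\mathbb P\Big(\|Z_s^\dagger\|\ge\frac{e\sqrt N}{N-d+1}\,u\Big)\le u^{-(N-d+1)}.$$
Thus $\|G\|=O(1/d)$ and $\operatorname{tr}M_s=O(d^2)$ in every fixed $L^q$, uniformly in the covariances. These bounds also justify the two Gaussian calculations below: replace $G$ by $(M_1+M_2+\eta I)^{-1}$ and let $\eta\downarrow0$.

We have $\nabla_{Z_l}\rho_s=-2X_lG\Sigma_sG\Sigma_l^{1/2}$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\rho_s\le4\,\mathbb E\operatorname{tr}(G\Sigma_sG\Sigma_sG)\le4d\,\mathbb E\|G\|^3=O(d^{-2}).$$

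**Integration by parts.** Let $C$ be a deterministic symmetric matrix with $\|C\|\le1$. Apply Stein's identity to $\mathbb E\,x^\top GCx$ for each row $x$ of $X_s$, and sum over the rows. This gives
$$\mathbb E\operatorname{tr}(M_sGC)=N\,\mathbb E\operatorname{tr}(\Sigma_sGC)-\mathbb E[\rho_s\operatorname{tr}(M_sGC)]-\mathbb E\operatorname{tr}(M_sCG\Sigma_sG).$$
The last term is at most $\mathbb E[\|G\|^2\operatorname{tr}M_s]=O(1)$ in absolute value. Since $\operatorname{tr}(M_sGC)=O(d)$ in $L^2$, its covariance with $\rho_s$ is also $O(1)$. With $e_s=1/(1+r_s)$, we obtain
$$\mathbb E\operatorname{tr}(M_sGC)=Ne_s\,\mathbb E\operatorname{tr}(\Sigma_sGC)+O(1).\tag{3}$$

**Part (a).** Taking $C=I_d$ gives
$$d\,t_{12}=Ne_1r_1+O(1).\tag{4}$$
Since $r_1\le d/(N-d-1)=O(1)$ and $N-d\,t_{12}\ge N-d$, solving for $r_1$ proves (a).

**Part (b).** Take $C=e_1\Sigma_1(e_1\Sigma_1+e_2\Sigma_2)^{-1}$ and sum (3) over $s$. This gives $\operatorname{tr}C=Ne_1r_1+O(1)$. By (4),
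$$t_{12}=F(e_1/e_2)+O(1/d),\qquad\text{where }F(z)=t(z\Sigma_1,\Sigma_2).$$
We have $F(1)=\bar t_{12}$ and $0\le zF'(z)\le1/4$. If $r_1\ge r_2$, then $0\le\log(e_2/e_1)\le r_1-r_2$. Hence $0\le F(1)-F(e_1/e_2)\le D_{12}/4$. ∎

## B Proof of Theorem 3.1

We identify a symmetric matrix $A$ with its quadratic form $A(v)=v^\top Av$.

**Definition B.1.** An array $p$ is *separable* if there is an integer $q$ with the following property. For every $K>1$, there are positive-definite forms $A_1,\dots,A_k$ on $\mathbb R^q$ such that, for all $i\ne j$, the form $A_i-KA_j$ is positive definite on some subspace of dimension $p_{ij}q$.

The $\{0,1\}$-valued array of any ranking is separable, with $q=1$.

### B.1 The Recursive Step

**Lemma B.1.** *Let $p$ be separable and fix a tournament. Define the array $p'$ by $p'_{ij}=\frac12+\frac14p_{ij}$ on every arc $i\to j$. Then $p'$ is separable.*

*Proof.* Fix $K$, and take forms $A_i$ on $V=\mathbb R^q$ as in the definition.

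Consider an arc $i\to j$. By the Courant–Fischer theorem, $p_{ij}q$ eigenvalues of $A_j^{-1}A_i$ exceed $K$, and the other $p_{ji}q$ are below $1/K$. Let $U_{ij}$ and $W_{ij}$ be the corresponding sums of eigenspaces. Then:

- $V=U_{ij}\oplus W_{ij}$, and this decomposition is orthogonal for both $A_i$ and $A_j$;
- $A_i-KA_j$ is positive definite on $U_{ij}$;
- $A_j-KA_i$ is positive definite on $W_{ij}$.

Let $P_{ij}$ be the projection onto $W_{ij}$ along $U_{ij}$.

**The new forms.** The new space consists of the functions $f$ from subsets of $\{1,\dots,k\}$ to $V$. It has dimension $2^kq$. For $\varepsilon>0$, define
$$B_i(f)=\sum_{J\not\ni i}\Bigg[A_i\Big(f(J)+\varepsilon\sum_{l\notin J:\ i\to l}P_{il}\,f(J\cup\{i,l\})\Big)+\varepsilon^3A_i\big(f(J\cup\{i\})\big)\Bigg].$$
Suppose $B_i(f)=0$. The second terms show that $f$ vanishes on the sets containing $i$, and the first terms then show that $f=0$. So $B_i$ is positive definite.

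**Reduction to one arc.** Fix $i\to j$. Let $\mathbf V,\mathbf U,\mathbf W$ be the spaces of functions on the subsets of $\{1,\dots,k\}\setminus\{i,j\}$ with values in $V,U_{ij},W_{ij}$, respectively. Extend $A_i$ and $A_j$ to $\mathbf V$ by summing over subsets, and let $P=P_{ij}$ act pointwise.

Split $f$ into four components $f_\emptyset,f_i,f_j,f_{ij}\in\mathbf V$, where $f_E(J)=f(J\cup E)$. For $s\in\{i,j\}$, define an operator on $\mathbf V$, independent of $\varepsilon$, by
$$(L_sh)(J)=\sum_{l\notin J\cup\{i,j\}:\ s\to l}P_{sl}\,h(J\cup\{l\}).$$
Since $i\to j$ is an arc and $j\to i$ is not,
$$\begin{aligned}
B_i(f)&=A_i(f_\emptyset+\varepsilon Pf_{ij}+\varepsilon L_if_i)+A_i(f_j+\varepsilon L_if_{ij})+\varepsilon^3A_i(f_i)+\varepsilon^3A_i(f_{ij}),\\
B_j(f)&=A_j(f_\emptyset+\varepsilon L_jf_j)+A_j(f_i+\varepsilon L_jf_{ij})+\varepsilon^3A_j(f_j)+\varepsilon^3A_j(f_{ij}).
\end{aligned}\tag{5}$$

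**A subspace on which $B_i$ dominates.** For $(v,u,u',w)\in\mathbf V\times\mathbf U\times\mathbf U\times\mathbf W$, set
$$f_{ij}=\varepsilon^{-3/2}u'+\varepsilon^{-1}w,\qquad f_i=-\varepsilon L_jf_{ij},\qquad f_j=v-\varepsilon L_if_{ij},\qquad f_\emptyset=u-\varepsilon L_jf_j.$$
Then $\varepsilon Pf_{ij}=w$, and both $f_i$ and $f_j$ are $O(\varepsilon^{-1/2})$. Substituting in (5) gives
$$\begin{aligned}
B_i(f)&=A_i(u+w+\varepsilon L_if_i-\varepsilon L_jf_j)+A_i(v)+\varepsilon^3A_i(f_i)+A_i(u'+\varepsilon^{1/2}w),\\
B_j(f)&=A_j(u)+\varepsilon^3A_j(f_j)+A_j(u'+\varepsilon^{1/2}w).
\end{aligned}$$
By orthogonality, $A_i(u+w)=A_i(u)+A_i(w)$. Therefore, as $\varepsilon\to0$,
$$(B_i-KB_j)(f)\to(A_i-KA_j)(u)+(A_i-KA_j)(u')+A_i(v)+A_i(w).$$
The limit is a positive-definite form on a fixed finite-dimensional parameter space. So for small $\varepsilon$, the left side is also positive definite in $(v,u,u',w)$. In particular, the parameterization is injective, and $B_i-KB_j$ is positive definite on its image. The image has dimension
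$$(1+2p_{ij}+p_{ji})\,2^{k-2}q=p'_{ij}\,2^kq.$$

**A subspace on which $B_j$ dominates.** For $(v,w)\in\mathbf V\times\mathbf W$, set $f_\emptyset=w$, $f_i=v$ and $f_j=f_{ij}=0$. By (5),
$$(B_j-KB_i)(f)\to(A_j-KA_i)(w)+A_j(v),$$
which is again positive definite. This subspace has dimension $(1+p_{ji})\,2^{k-2}q=p'_{ji}\,2^kq$.

There are finitely many arcs, so one sufficiently small $\varepsilon$ works for all of them. ∎

### B.2 From Quadratic Forms to Data

**Lemma B.2.** *Under Assumption 3.1, every array $p$ in the closed convex hull of the separable arrays is the limit of $(t_{ij})$ for a sequence of isospectral families. If $p$ is a convex combination of arrays of rankings, the covariances can be taken diagonal.*

*Proof.* We first bound a share from below. Suppose that $\Sigma_i\succeq K\Sigma_j$ on the range of a $d\times a$ matrix $Q$ of rank $a$. Put $M'_s=Q^\top M_sQ$. Every $M\succ0$ satisfies $M^{-1}\succeq Q(Q^\top MQ)^{-1}Q^\top$, so
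$$\operatorname{tr}M_i(M_i+M_j)^{-1}\ge\operatorname{tr}M_i'(M_i'+M_j')^{-1}\ge a-\operatorname{tr}M_j'(M_i')^{-1}.$$
The matrices $M_i'$ and $M_j'$ are independent Wishart matrices. Taking expectations gives
$$t_{ij}\ge\frac ad\Big(1-\frac{N}{K(N-d-1)}\Big).\tag{6}$$

Taking direct sums shows that rational convex combinations of separable arrays are separable. By a diagonal argument, it now suffices to approximate a separable array $p$ to any given accuracy for all large $d$.

Take forms $A_i$ for $p$ with parameter $2K$. Multiply them by a common constant so that all eigenvalues are at least 1, and round each eigenvalue down to a power of 2. The resulting forms $\widetilde A_i$ satisfy $A_i/2\preceq\widetilde A_i\preceq A_i$, so they satisfy Definition B.1 with parameter $K$. Their eigenvalues lie in $\{2^0,\dots,2^\beta\}$ for some integer $\beta$.

The eigenvalues of $\widetilde A_i\otimes\operatorname{diag}(2,4,\dots,2^\ell)$ lie in $\{2,\dots,2^{\ell+\beta}\}$, and each has multiplicity at most $q$. Append a diagonal block of size $q\beta$ that raises every multiplicity to exactly $q$. The $k$ resulting matrices are isospectral. Let $\Sigma_i$ consist of $\lfloor d/(q(\ell+\beta))\rfloor$ copies of the $i$th matrix, padded with an identity block.

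Then $\Sigma_i\succeq K\Sigma_j$ on a subspace whose relative dimension tends to $p_{ij}\ell/(\ell+\beta)$. By (6),
$$\liminf_d t_{ij}\ge p_{ij}\,\frac{\ell}{\ell+\beta}\Big(1-\frac1{K(1-2\phi)}\Big).$$
Choose $K$ large, and then $\ell$ large. The matching upper bound follows from the same estimate for $t_{ji}=1-t_{ij}$. Finally, every step preserves diagonal matrices. ∎

### B.3 Proof of the Theorem

(i) Fix a tournament. Start from the array of any ranking and apply Lemma B.1 repeatedly. The map $p\mapsto\frac12+\frac p4$ is a contraction with fixed point $2/3$. So the array that equals $2/3$ on every arc is a limit of separable arrays.

As the tournament varies, these limits run over all vertices of the cube $\{p:\frac13\le p_{ij}\le\frac23\}$. By Lemma B.2, every point of the cube is a limit of share arrays of isospectral families. Equation (1) and Proposition 3.1(a) give the stated disparities and risks.

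(ii) For positive-definite $A,B,C$, we have $t(A,B)\ge\frac1d\operatorname{tr}A(A+B+C)^{-1}$. Summing cyclically gives
$$t(A,B)+t(B,C)+t(C,A)\ge1.\tag{7}$$
Apply this to $(M_i,M_l,M_j)$ and take expectations. We get $t_{il}+t_{lj}+t_{ji}\ge1$, that is, $t_{ij}+t_{jl}+t_{li}\le2$. One of these three shares is at most $2/3$, and (1) concludes. ∎

## C Proof of Theorem 4.1

Let $\mathcal L_k$ be the linear ordering polytope, that is, the convex hull of the arrays of rankings. We use two published facts, in which $c_0,C_0>0$ are absolute constants.

- For every tournament on $k$ vertices, some $p\in\mathcal L_k$ has $p_{ij}\ge\frac12+c_0/\sqrt k$ on all arcs (Alon, 2002).
- There is a tournament on $k$ vertices with which every ranking agrees on a fraction at most $\frac12+C_0/\sqrt k$ of the arcs (Spencer, 1980; Fernandez de la Vega, 1983).

**Lemma C.1.** *If the covariances commute, then $(\bar t_{ij})\in\mathcal L_k$.*

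*Proof.* In a common eigenbasis, write $\Sigma_i=\operatorname{diag}(\mu_i(1),\dots,\mu_i(d))$. We use the standard representation of the Bradley–Terry (1952) model by exponential clocks. Choose a coordinate $a$ uniformly, draw independent exponential variables with rates $\mu_i(a)$, and rank the groups with the earliest on top. Then $i$ is above $j$ with probability
$$\frac1d\sum_a\frac{\mu_i(a)}{\mu_i(a)+\mu_j(a)}=\bar t_{ij}.\qquad∎$$

Suppose that the covariances commute and $D_{ij}\ge\delta$ on every arc. By Proposition 3.1(b), (1) and (2), every arc satisfies
$$\bar t_{ij}\ge t_{ij}-o(1)\ge\frac12+\frac{(1-2\phi)\,\delta}{4\phi}-o(1).$$
The random ranking of Lemma C.1 agrees with at least this fraction of the arcs on average, so some ranking does. This proves the first claim.

Applying the first claim to the tournament in the second fact gives $\delta\le4C_0\phi/((1-2\phi)\sqrt k)$, which is the upper bound.

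For the lower bound, use Lemma B.2 to realize Alon's array with diagonal covariances. By (1) and (2), $D_{\rm com}(T)\ge4c_0\phi/\sqrt k$ for every $T$. ∎

## D Proof of Theorem 4.2

Lemma B.2 and inequality (7) give
$$\mathcal L_k\subseteq\mathcal C_k\subseteq\mathcal A_k\subseteq\mathcal T_k.$$
For $k\le5$, we have $\mathcal L_k=\mathcal T_k$ (Dridi, 1980), which proves the first claim. Now let $k\ge6$.

### D.1 An Array That Requires Non-Commuting Covariances

Fix pairwise non-parallel unit vectors $u_1,u_2,u_3\in\mathbb R^2$ and a large number $z$. Define six matrices $z^{\alpha}uu^\top+z^{\beta}(I_2-uu^\top)$ as follows.

| Group | $a_1$ | $a_2$ | $b_1$ | $b_2$ | $o$ | $c$ |
|---|---|---|---|---|---|---|
| $u$ | $u_1$ | $u_2$ | $u_1$ | $u_2$ | $u_3$ | any |
| $(\alpha,\beta)$ | $(4,1)$ | $(4,1)$ | $(2,0)$ | $(2,0)$ | $(6,3)$ | $(5,5)$ |

Any further groups receive the matrices $z^7I_2,z^8I_2,\dots$.

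In each of the pairs $(c,a_i)$, $(c,b_i)$, $(o,b_i)$ and $(a_i,b_i)$, the first matrix dominates $z$ times the second.

In every other pair among the six, the directions $u,u'$ can be taken non-parallel, and $\alpha>\beta'$ and $\alpha'>\beta$. As $z\to\infty$, the first form exceeds the second by an unbounded factor on the line $u'^\perp$, and the reverse holds on $u^\perp$.

These matrices therefore define a separable array $p$, which equals 1 on the listed pairs and $1/2$ on the other pairs among the six. By Lemma B.2, $p\in\mathcal A_k$.

Consider the five directed cycles
$$(o,a_1,c),\quad(o,a_2,c),\quad(o,a_1,b_2),\quad(o,a_2,b_1),\quad(a_1,b_2,a_2,b_1).$$
Their union $E$ has eleven arcs, and each arc lies in at most two of the cycles. Every ranking agrees with at least one arc of each cycle, and hence with at least three arcs of $E$. This gives the Möbius ladder inequality
$$\sum_{(v,w)\in E}x_{vw}\ge3\qquad\text{for all }x\in\mathcal L_k.$$
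The array $p$ equals $1/2$ on the five arcs $(o,a_1)$, $(o,a_2)$, $(c,o)$, $(a_1,b_2)$, $(a_2,b_1)$, and it vanishes on the other six. Its sum is $5/2$, so $p\notin\mathcal L_k$.

Suppose that commuting covariances had $t_{ij}\to p_{ij}$ for all pairs along a subsequence.

- If $p_{ij}=1$, then eventually $D_{ij}>0$, and Proposition 3.1(b) gives $\bar t_{ij}\to1$.
- If $p_{ij}=1/2$, then $D_{ij}\to0$. Applying Proposition 3.1(b) to whichever orientation has nonnegative disparity gives $\bar t_{ij}\to1/2$.

All entries of $p$ lie in $\{0,\frac12,1\}$, so $\bar t\to p$. Since $\mathcal L_k$ is closed, Lemma C.1 gives $p\in\mathcal L_k$, a contradiction. Hence $\mathcal C_k\ne\mathcal A_k$.

### D.2 A Constraint Beyond the Triangle Inequalities

We show that the fence inequality holds without commutativity. Let $A_1,A_2,A_3,B_1,B_2,B_3$ be positive definite, and put $A_i'=\sum_{l\ne i}A_l$. By (7), and because $(A_i'+B_i)^{-1}\preceq(A_l+B_i)^{-1}$ for $l\ne i$,
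$$t(A_i,B_i)\le t(A_i,A_i')+t(A_i',B_i)\le t(A_i,A_i')+\sum_{l\ne i}t(A_l,B_i).$$
Moreover, $\sum_it(A_i,A_i')=1$. Apply this to the matrices $M_s$ of any six groups $v_1,v_2,v_3,w_1,w_2,w_3$, and take expectations. Every $p\in\mathcal A_k$ therefore satisfies
$$\sum_ip_{v_iw_i}\le1+\sum_i\sum_{l\ne i}p_{v_lw_i}.\tag{8}$$

Now set $p_{v_lw_i}=0$ for $l\ne i$, and give all remaining pairs the value $1/2$. No two arcs of value 0 are consecutive, so every directed triangle has sum at least 1. Thus $p\in\mathcal T_k$. But the left side of (8) is $3/2$ and the right side is 1. Hence $\mathcal A_k\ne\mathcal T_k$. ∎

## E Proofs of Proposition 5.1 and Corollary 5.1

### E.1 Proof of Proposition 5.1

We use the standard fact that involutions can commute or anticommute according to any graph (see, e.g., Gastineau-Hills, 1982). On $(\mathbb R^2)^{\otimes k}$, let $\mathsf X_i$ and $\mathsf Z_i$ act on the $i$th factor as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Given a graph on the groups, set
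$$\Gamma_i=\mathsf X_i\prod_{j<i,\ j\sim i}\mathsf Z_j.$$
These are symmetric involutions with $\operatorname{tr}\Gamma_i=\operatorname{tr}\Gamma_i\Gamma_j=0$ for $i\ne j$. They anticommute on the edges of the graph and commute otherwise.

For $\xi\in\{0,1\}^k$, let $\Gamma_i^\xi$ come from the graph whose edges are the arcs $i\to j$ with $(\xi_i,\xi_j)=(0,1)$. Define
$$A_i=\bigoplus_{\xi}3^{\xi_i}\,(5I+4\Gamma_i^\xi).$$
Each $A_i$ has the eigenvalues $1,3,9,27$ with equal multiplicities.

Fix an arc $i\to j$. The quantity $2t(A_i,A_j)-1$ is the normalized trace of $(A_i-A_j)(A_i+A_j)^{-1}$, which we compute block by block.

- If $\xi_i=\xi_j$, the involutions commute and the four joint eigenspaces have equal dimensions. The normalized trace is 0.
- If $(\xi_i,\xi_j)=(1,0)$, they commute, and the eigenvalue ratios are $3,3,27,\frac13$. The normalized trace is $\frac14\big(\frac12+\frac12+\frac{13}{14}-\frac12\big)=\frac5{14}$.
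- If $(\xi_i,\xi_j)=(0,1)$, they anticommute, so $(20I+4\Gamma_i+12\Gamma_j)^{-1}=(20I-4\Gamma_i-12\Gamma_j)/240$. Multiplying by $-10I+4\Gamma_i-12\Gamma_j$ gives the normalized trace $(-200-16+144)/240=-\frac3{10}$.

Hence $2t(A_i,A_j)-1=\frac14\big(\frac5{14}-\frac3{10}\big)=\frac1{70}$.

Let $\Sigma_i$ consist of as many copies of $A_i$ as fit, padded with an identity block. Then $\bar t_{ij}\to\frac12+\frac1{140}$ on every arc.

If $D_{ji}\ge0$ along a subsequence, then (1) and Proposition 3.1(b) would give $\bar t_{ji}\ge\frac12-o(1)$, which is false. So $D_{ij}>0$ for large $d$. Proposition 3.1(b), (1) and (2) now give
$$\frac1{140}-o(1)\le\Big(t_{ij}-\frac12\Big)+\frac{D_{ij}}4\le\frac{D_{ij}}{4\phi}+\frac{D_{ij}}4+o(1)\le\frac{D_{ij}}{2\phi}+o(1).\qquad∎$$

### E.2 Proof of Corollary 5.1

Let $d_0=\lfloor\phi_0n\rfloor$. For large $n$, we have $d_0\le\min(d,m-2,N-2)$. Take $d_0\times d_0$ covariances $\Sigma_i$ from Theorem 3.1(i) at rate $\phi_0$, and give group $i$ the covariance $c\,\Sigma_i\oplus\eta I_{d-d_0}$, where $c,\eta>0$.

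This family is isospectral. The laws of $S$ and $w^*$ are rotation invariant, so all separate models have the same expected risk, and $EDD=0$.

It remains to show that, for fixed $n$, the pooled risks converge to the least-squares risks in dimension $d_0$ as $\eta\to0$ and then $c\to\infty$. We can then choose $c$ and $\eta$ for each $n$ so that the error is at most $1/n$.

Comparing the objective with its value at $v=0$ gives $\|\widehat w\|\le\|S\|\,\|Y\|/\sqrt{n\lambda}$. By dominated convergence, the expected risks are continuous at $\eta=0$.

At $\eta=0$, only the first $d_0$ rows $S_0$ of $S$ and the first $d_0$ coordinates $w_0$ of $w^*$ matter. The learner is then ridge regression with penalty $\lambda w^\top Pw$, where $P=(S_0S_0^\top)^{-1}$.

Let $M=M_i+M_j$ be the Gram matrix of the unscaled $d_0$-dimensional data. Put $\kappa=n\lambda/c$ and $H=M+\kappa P$. Averaged over the label noise, the risk of group $i$ is
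$$\sigma^2\operatorname{tr}(\Sigma_iH^{-1}MH^{-1})+c\,\kappa^2\,\|\Sigma_i^{1/2}H^{-1}Pw_0\|^2.$$

As $c\to\infty$, the first term converges to $\sigma^2\operatorname{tr}\Sigma_iM^{-1}$ and is bounded by this limit. The second term converges to 0. Since $H\succeq M$ and $H\succeq\kappa P$, it is bounded by $n\lambda\,(\operatorname{tr}\Sigma_iM^{-1})\,w_0^\top Pw_0$. Both bounds are integrable, by independence and the inverse Wishart mean. By dominated convergence, the expected risk tends to $\sigma^2\,\mathbb E\operatorname{tr}\Sigma_iM^{-1}$, which is the least-squares risk. ∎
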